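# NOISE-DRIVEN DIVERGENCE IN ERROR-FEEDBACK CLIPPING

Claude

*Autonomous unpublished manuscript*

## Abstract

With exact gradients, error-feedback clipping converges for every convex update set and every step size $\eta<2/L$. Does the shape of the set matter once gradients are noisy? We show that it separates stability from divergence. Coordinate clipping with error feedback can diverge almost surely on a smooth, strongly convex objective under bounded, symmetric, i.i.d. noise. The peak loss grows linearly in time, although unclipped SGD and clipping without feedback both stay bounded. For noise level $\sigma$ and high dimension, the threshold needed to exclude this behavior is of order $\sigma\sqrt{\eta L}$. In contrast, Euclidean clipping is stable at every threshold and noise level, as is projection onto any strictly convex set. Among symmetric planar sets, strict convexity is necessary and sufficient for such unconditional stability. Blockwise and spectral clipping can also diverge.

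## 1 Introduction

Gradients can be clipped by norm, by coordinate, by layer, or by singular value. Each choice is the Euclidean projection $\mathrm P_K$ onto a convex set $K$. Adding error feedback gives

$$v_t=g_t+e_t,\qquad u_t=\mathrm P_K(v_t),\qquad x_{t+1}=x_t-\eta u_t,\qquad e_{t+1}=v_t-u_t. \tag{1}$$

Anonymous (2026) showed that, for every $K$, exact gradients dissipate an energy built from the loss and the support function of the residual. An outlier can cause a long excursion, but the excursion ends.

One might expect bounded unbiased noise to change little. During a large excursion the residual dwarfs the noise, so the noise should barely affect the update. We ask whether this reasoning is valid for all update sets.

It fails when the boundary of $K$ is flat. A large residual holds the update on a face of $K$, but noise can still move the update within that face. The objective can transfer energy from this sideways motion to the excursion faster than clipping dissipates it. The outcome is

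$$\max_{t\le T}f(x_t)-f_\star=\Theta(T)\qquad\text{almost surely}. \tag{2}$$

We prove three results. First, (2) occurs for coordinate clipping with i.i.d. noise and a condition number bounded by an absolute constant. Second, the peak loss is $O(\log T)$ if $K$ is strictly convex, or if $\eta L\le1/40$ and $K$ contains a ball of radius $29\sigma\sqrt{\eta L}$ about zero. This radius matches the counterexample up to an absolute constant. Third, every symmetric planar set that is not strictly convex admits (2).

**Scope.** The step size is constant, the noise is bounded, and the residual is uncapped. The first counterexample uses additive i.i.d. noise. The planar one uses unbiased noise whose timing depends on the past.

## 2 Related work

**Residual clipping.** Recursion (1), for boxes and balls, is the U-Clip method of Elesedy and Hutter (2023). Their theory covers coordinate clipping with bounded stochastic gradients and thresholds above the coordinates of the true gradient. They leave a residual bound for norm clipping to future work. Without those restrictions, we find that norm clipping is always stable and coordinate clipping is not. The general-set formulation and inequality (5) below are due to Anonymous (2026), whose guarantees cover exact gradients, summable errors, and finitely many corruptions.

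**Other feedback methods.** For contractive compressors, the geometry enters the guarantees only through a contraction constant (Karimireddy et al., 2019; Parshakova et al., 2026). DiceSGD is analyzed with bounded gradients and a feedback threshold that grows with the noise (Zhang et al., 2024). Noise is known to cause an error floor for ordinary clipping (Koloskova et al., 2023) and to prevent convergence of a Clip21 variant (Islamov et al., 2025). Those results concern other recursions. We know of no earlier example of (2) for (1).

**Mechanisms and tools.** Our first construction borrows from the Brownian gyrator, a heat engine driven by anisotropic noise in a quadratic well (Filliger and Reimann, 2007; Dotsenko et al., 2013). Hairer (2009) showed that noise can defeat dissipation in coupled oscillators. Our stability proofs use the drift method of Hajek (1982). The filtering in Section 5 is in the spirit of the multipliers of Zames and Falb (1968).

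## 3 Setup

Let $f:\mathbb R^d\to\mathbb R$ be $L$-smooth with infimum $f_\star>-\infty$. Let $K$ be compact and convex with $\rho\mathbb B_2\subseteq K\subseteq R\mathbb B_2$, $\rho>0$, and support function $h_K$. It is *strictly convex* if its boundary contains no segment.

We run (1) from a deterministic $x_0$ with $e_0=0$ and $g_t=\nabla f(x_t)+\xi_t$. Writing $\mathbb E_t$ for expectation given the past, the noise has *level* $\sigma$ if

$$\mathbb E_t\xi_t=0,\qquad \|\xi_t\|\le\sigma. \tag{3}$$

Optimality of the projection gives

$$\langle u_t,e_{t+1}\rangle=h_K(e_{t+1}). \tag{4}$$

Put $\mathcal V_t=f(x_t)-f_\star+\eta h_K(e_t)$ and $\alpha=1-\eta L/2>0$. Theorem 2 of Anonymous (2026) gives, pathwise,

$$\mathcal V_{t+1}\le\mathcal V_t-\eta\alpha\|u_t\|^2+\eta\langle\xi_t,u_t\rangle. \tag{5}$$

The method is *stable* if $\sup_t\mathbb E\exp(\lambda\mathcal V_t)<\infty$ for some $\lambda>0$. By Borel–Cantelli, this implies $\mathcal V_t=O(\log t)$ almost surely. A trajectory *runs away* if

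$$\liminf_{T\to\infty}\frac1T\max_{t\le T}\big(f(x_t)-f_\star\big)>0.$$

By (5), $\mathcal V_T\le\mathcal V_0+\eta R\sigma T$, so this is the fastest possible order of growth.

## 4 Divergence under i.i.d. noise

**Theorem 1 (Coordinate clipping).** *There are absolute constants $a_0,C,\kappa>0$ with the following property. Let $c,\eta,L>0$, $\eta L\le a_0$, $d\ge C/(\eta L)$, and $K=[-c,c]^d$. There exist an $L$-smooth, $(L/\kappa)$-strongly convex $f$ and symmetric i.i.d. noise with*

$$\|\xi_t\|^2\le\frac{Cc^2}{\eta L},\qquad \|\xi_t\|_\infty\le Cc,$$

*such that the following hold when $x_0$ is the minimizer.*

*(a) The trajectory runs away almost surely. Only the first coordinate is ever clipped.*

*(b) Replace the first coordinate of the noise by $A$ at time zero and by zero afterward. For $A=0$ the trajectory is bounded. As $A\to\infty$, it runs away with probability tending to one.*

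Part (b) shows that otherwise harmless noise can sustain and amplify one outlier forever. The proof also gives both conclusions for a three-dimensional box with unequal sides.

**Mechanism.** Write $x=(s,y)\in\mathbb R\times\mathbb R^2$ and take

$$f(s,y)=\frac\Lambda2s^2+\frac12y^\top Qy+\delta\cos(s)\Psi(y), \tag{6}$$

where $\Psi$ is a cutoff of $\frac12y^\top Sy$. The noise in $y$ points along $\pm q$, with

$$Q=\begin{pmatrix}1&0\\0&9\end{pmatrix},\qquad S=\begin{pmatrix}1&-1\\-1&0\end{pmatrix},\qquad q=\begin{pmatrix}2\\30\end{pmatrix}.$$

While $s$ is saturated, it moves at constant speed. The block $y$ then runs ordinary SGD with a periodic Hessian $Q_\phi=Q+\delta\cos(\phi)S$. For small steps, its normalized covariance approaches the $2\pi$-periodic solution of

$$\Sigma'=-Q_\phi\Sigma-\Sigma Q_\phi+qq^\top. \tag{7}$$

For either direction of travel, $y$ supplies energy to $s$ at rate $\Gamma(\phi)=\frac\delta2\sin(\phi)\operatorname{tr}(S\Sigma(\phi))$.

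We compute the mean $\bar\Gamma$ over a period. For small $\delta$, equation (7) is uniformly contracting, so its periodic solution is unique and equals $\Sigma^{(0)}+\delta\Sigma^{(1)}+O(\delta^2)$. Substitution gives

$$\Sigma^{(0)}=\begin{pmatrix}2&6\\6&50\end{pmatrix},\qquad \Sigma^{(1)}_{ij}=-J_{ij}\frac{\lambda_{ij}\cos\phi+\sin\phi}{\lambda_{ij}^2+1},$$

where $\lambda_{ij}=Q_{ii}+Q_{jj}$ and $J=S\Sigma^{(0)}+\Sigma^{(0)}S$. Since $J_{11}=-8$ and $J_{12}=-46$,

$$\bar\Gamma=\frac{\delta^2}4\left(\frac85-\frac{92}{101}\right)+O(\delta^3)>0 \tag{8}$$

for small $\delta>0$. Thus $y$ exerts negative friction on $s$. Its strength scales with the noise variance, while the dissipation in $s$ does not. Appendix B proves the theorem for the discrete recursion.

**Clipping and unbounded memory are both needed.** On this instance, unclipped SGD is a contraction with bounded input, so it stays bounded. If the residual is dropped or capped, then $v_t-\nabla f(x_t)$ is bounded. Projection optimality gives $\langle\nabla f(x_t),u_t\rangle\ge\rho\|\nabla f(x_t)\|-O(1)$. The loss then decreases whenever it is large, and the iterates again stay bounded.

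## 5 Two conditions for stability

**Theorem 2 (Stability).** *Assume (3), and suppose that $\|\nabla f(x)\|\to\infty$ whenever $f(x)\to\infty$. The method is stable under either condition:*

*(a) $K$ is strictly convex and $\eta L<2$.*

*(b) $K$ is arbitrary, $\eta L\le1/40$, and $\eta L\sigma^2\le\rho^2/800$.*

The growth assumption holds under strong convexity or the Polyak–Łojasiewicz inequality. Condition (b) involves neither $d$ nor $R$. Together with Theorem 1, it identifies $\Theta(\sigma\sqrt{\eta L})$ as the critical threshold for coordinate clipping when $\eta L$ is small and $d\ge C/(\eta L)$.

Both proofs use two elementary lemmas from Appendix A. We apply Lemma 4 to $z_t=e_t+\nabla f(x_t)$ and $G_t=\nabla f(x_t)$. Its increment hypotheses follow from (1), (3), and smoothness. By the growth assumption, $\|z_t\|+\|G_t\|$ is large whenever $\mathcal V_t$ is large.

*Proof of (a).* Suppose $\|z\|\to\infty$ with $z/\|z\|\to\omega$ and $\|\xi\|\le\sigma$. Every limit point of $\mathrm P_K(z+\xi)$ maximizes $\langle\omega,\cdot\rangle$ on $K$. Strict convexity makes this maximizer unique. By compactness, there is $M\ge1$ such that $\|z\|>M$ and $\|\xi\|\le\sigma$ imply

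$$\|\mathrm P_K(z+\xi)\|\ge\rho,\qquad \sigma\|\mathrm P_K(z+\xi)-\mathrm P_K(z)\|\le\alpha\rho^2/2.$$

Let $Z_t=-\alpha\|u_t\|^2+\langle\xi_t,u_t\rangle$, which is bounded. Since $\mathbb E_t\langle\xi_t,\mathrm P_K(z_t)\rangle=0$, we have $\mathbb E_tZ_t\le-\alpha\rho^2/2$ when $\|z_t\|>M$. Always $Z_t\le R\sigma$.

Choose $N$ with $(N-1)\alpha\rho^2/2\ge R\sigma+1$. By Lemma 4(ii), a window of $N$ steps starting at sufficiently high energy has at most one time with $\|z_t\|\le M$. The sum of $Z_t$ over that window has conditional mean at most $-1$. By (5), Lemma 5(a) applies to $\mathcal V_{kN}/\eta$. Upward increments are bounded, which covers intermediate times. □

On a flat face, the noise term in (5) need not vanish at high energy. We reduce it by averaging the state over about $1/(\eta L)$ steps.

*Proof of (b).* Set $\gamma=20\eta L\le1/2$ and $\beta=1-\gamma$. Starting from zero, define

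$$m_{t+1}=\beta m_t+\gamma u_t,\qquad \bar g_{t+1}=\beta\bar g_t+\gamma g_t,\qquad \bar e_{t+1}=\beta\bar e_t+\gamma e_{t+1}.$$

Put $\bar x_t=x_t+\eta m_t/\gamma$ and $D_t=\bar g_t-\nabla f(\bar x_t)$. Direct substitution, induction, and smoothness give, respectively,

$$\bar x_{t+1}=\bar x_t-\eta m_t,\qquad \gamma(e_t-\bar e_t)=\beta(\bar g_t-m_t),\qquad \|\nabla f(x_t)-\nabla f(\bar x_t)\|\le\frac{\|m_t\|}{20}. \tag{9}$$

Convexity of $h_K$, identity (4), and $u_t\in K$ imply

$$h_K(\bar e_{t+1})-h_K(\bar e_t)\le\gamma\langle u_t,e_{t+1}-\bar e_t\rangle=\langle u_t,\bar g_{t+1}-m_{t+1}\rangle.$$

With $\Delta$ denoting the forward difference, expanding the averages gives

$$\langle u_t,\bar g_{t+1}\rangle-\frac{\Delta\langle m_t,\bar g_t\rangle}\gamma=\langle m_t,(1+\beta)\bar g_t-\beta g_t\rangle,$$

$$\frac{\Delta\|m_t\|^2}{2\gamma}-\langle u_t,m_{t+1}\rangle\le-\frac{1+\beta}2\|m_t\|^2.$$

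Define the filtered energy

$$\mathcal W_t=\frac{f(\bar x_t)-f_\star}\eta+h_K(\bar e_t)+\frac1\gamma\left(\frac12\|m_t\|^2-\langle m_t,\bar g_t\rangle+4\|D_t\|^2\right).$$

Add the preceding three relations to the smoothness inequality for $f(\bar x_{t+1})/\eta$. Using (9) and $\frac34-\frac1{80}-\frac1{20}\ge\frac23$, we obtain

$$\Delta\mathcal W_t\le Z_t:=\langle m_t,(1+\beta)D_t-\beta\xi_t\rangle-\frac23\|m_t\|^2+\frac4\gamma\Delta\|D_t\|^2.$$

By (9), $D_{t+1}=\beta D_t+\gamma(b_t+\xi_t)$, where $b_t$ is determined by the past and $\|b_t\|\le\|m_t\|/10$. Thus $m_t$, $D_t$, and $Z_t$ are uniformly bounded, and

$$\mathbb E_t\|D_{t+1}\|^2\le\beta\|D_t\|^2+\gamma\|m_t\|^2/100+\gamma^2\sigma^2.$$

Since $2\|m_t\|\|D_t\|\le\|m_t\|^2/4+4\|D_t\|^2$,

$$\mathbb E_tZ_t\le-\frac13\|m_t\|^2+80\eta L\sigma^2\le-\frac13\|m_t\|^2+\frac{\rho^2}{10}. \tag{10}$$

It remains to show that $m_t$ is usually large at high energy. Choose $n$ with $\beta^n(R+\rho)\le\rho/10$. For $t\le j<t+n$ we have $\|e_{j+1}-z_t\|\le C_n(1+\|G_t\|)$ for a constant $C_n$. If $M$ is large and $\|z_t\|>M(1+\|G_t\|)$, then (4) gives

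$$\langle u_j,z_t\rangle\ge h_K(z_t)-2R\|e_{j+1}-z_t\|\ge0.9\rho\|z_t\|.$$

Hence $\|m_{t+n}\|\ge0.8\rho$, and (10) at time $t+n$ is at most $-\rho^2/10$.

By Lemma 4(i), this bound holds at all but $8M+1+n$ times in a window of length $N$ that starts at sufficiently high energy. For large $N$, the window sum of $Z_t$ has conditional mean at most $-1$. Finally, (9), boundedness of $D_t$, and $\|\nabla f(x_t)\|^2\le2L\mathcal V_t$ give $|\eta\mathcal W_t-\mathcal V_t|=O(1+\sqrt{\mathcal V_t})$. Lemma 5(a), applied to $\mathcal W_{kN}$, completes the proof. □

## 6 A characterization in the plane

Call $K$ *unconditionally stable* at $(\eta,L)$ if the method is stable for every $L$-smooth strongly convex objective, every initial point, and all noise of finite level.

**Theorem 3 (Strict convexity is necessary).** *Let $K=-K\subset\mathbb R^2$ and $0<\eta L<2$. Then $K$ is unconditionally stable if and only if it is strictly convex. If it is not, there are an $L$-smooth strongly convex objective and noise of finite level for which every trajectory from the minimizer runs away.*

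**Proof mechanism.** Sufficiency is Theorem 2(a). For necessity, a large residual holds the update on a boundary segment. A kick of random sign sends the iterate sideways. Whichever sign occurs, the iterate meets a ridge of the objective that converts its sideways residual into forward residual. It then settles in a time independent of the kick size. Large kicks therefore outweigh the dissipation, however short the segment. Appendix C gives the construction.

The counterexample extends to any symmetric $K\subset\mathbb R^d$ for which $\mathrm P_K$ preserves a plane through zero whose section of $K$ is not strictly convex. One adds a quadratic on the orthogonal complement, and the trajectory stays in the plane. This covers symmetric boxes, $\ell_1$ balls, and products of at least two balls. Using diagonal matrices, it also covers spectral-norm and nuclear-norm balls of matrices of size at least $2\times2$.

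## 7 Discussion and limitations

Update sets that share the same exact-gradient guarantee can behave differently under noise. Any of three changes prevents the divergence found here: a strictly convex set, a step size satisfying Theorem 2(b), or a residual cap.

Our objectives are strongly convex but not quadratic, and the constants in Theorem 1 are large. We make no claim that the mechanism is common in training. We do not settle whether quadratics can diverge, whether i.i.d. noise suffices for the square, or whether Theorem 3 holds for all symmetric sets in higher dimension.

## Reproducibility and AI use statement

All results are analytical, and no numerical experiments were run. The results and text were produced by an AI system.

## A Three lemmas

**Lemma 4 (Turning points are brief).** *Suppose $\|z_{t+1}-z_t-G_t\|\le B$ and $\|G_{t+1}-G_t\|\le B$. For all $M,N\ge1$ there is $H=H(B,M,N)$ such that, if $\|z_0\|+\|G_0\|\ge H$, then on $0\le t<N$:*

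*(i) At most $8M+1$ times satisfy $\|z_t\|\le M(1+\|G_t\|)$.*

*(ii) At most one time satisfies $\|z_t\|\le M$.*

*(iii) In the scalar case, either $z_t$ is monotone or it has constant sign with $|z_t|>M$.*

*Proof.* Suppose $\|G_0\|\ge2NB+4M+2$. The component of $z_t$ along $G_0$ increases by at least $\|G_0\|/2>2M$ per step, and $1+\|G_t\|\le2\|G_0\|$. All three claims follow. Otherwise $G_t$ and $z_t-z_0$ are bounded in terms of $B,M,N$. For large $H$, the vector $z_0$ is then so large that no exceptional time or sign change occurs. □

**Lemma 5 (Drift).** *Let $X_k$ be adapted, and let $Z_k$ be measurable at time $k+1$ with $|Z_k|\le B$. Put $\lambda=B^{-2}$ and condition on $X_0$.*

*(a) If $X_{k+1}-X_k\le Z_k$, and $\mathbb E_kZ_k\le-1$ whenever $X_k\ge H$, then $\sup_k\mathbb Ee^{\lambda X_k}<\infty$.*

*(b) If $X_{k+1}-X_k\ge Z_k$, and $\mathbb E_kZ_k\ge1$ whenever $X_k\ge H$, then $X_k\ge H+k/2$ for all $k$ with probability at least $1-e^{-\lambda(X_0-H)}$.*

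*Proof.* In (a), Hoeffding's lemma gives $\mathbb Ee^{\lambda X_{k+1}}\le e^{-\lambda/2}\mathbb Ee^{\lambda X_k}+e^{\lambda(H+B)}$. In (b), it shows that $e^{-\lambda(X_k-k/2)}$, stopped at the first violation, is a supermartingale. Apply the maximal inequality. □

The last lemma is a scalar reverse of (5).

**Lemma 6 (Lower energy inequality).** *Suppose $0<\eta\Lambda\le2$, $|\nu_t|\le1$, $|F_t|\le B$, and*

$$s_{t+1}=s_t-\eta\nu_t,\qquad w_{t+1}=w_t+\Lambda s_{t+1}+F_t. \tag{11}$$

*Then $E_t=|w_t|+\Lambda s_t^2/(2\eta)$ satisfies*

$$E_{t+1}-E_t\ge\nu_tF_t-1-(|w_t|-\nu_tw_t). \tag{12}$$

*If also $|w_t|-\nu_tw_t\le B$ for all $t$ and $\liminf E_t/t>0$, then $\liminf_T\max_{t\le T}s_t^2/T>0$.*

*Proof.* Use $|w_{t+1}|\ge\nu_tw_{t+1}$ and $s_{t+1}^2-s_t^2=-2\eta\nu_ts_{t+1}-\eta^2\nu_t^2$ to get (12).

For the last claim, let $E_T\ge\mu T$ for large $T$, with $\mu>0$. Put $r=1+\max_{t\le2T}|s_t|$, and suppose $r^2\le\epsilon T$ for a small fixed $\epsilon$ and a large $T$. Then $|w_T|\ge\mu T/2$. During the next $\lceil5r/\eta\rceil\le T$ steps, $w$ changes by $O(r^2)=O(\epsilon T)$. It therefore keeps its sign and exceeds $2B$ in magnitude. So $\nu$ keeps its sign with $|\nu|\ge1/2$, and $s$ moves by more than $2r$, a contradiction. □

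Under (11), Lemma 4 applies with $z_t=w_t$ and $G_t=\Lambda s_t$. Call $t$ *regular* if $|w_t|>M(1+\Lambda|s_t|)$. Given $n$ and $M_0$, a sufficiently large $M$ ensures that $w$ keeps its sign and $|w|>M_0$ for $n$ steps from any regular time.

## B Proof of Theorem 1

We first take $c=1$ and work in three dimensions.

**The instance.** Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to one on $[0,1]$ and zero on $[2,\infty)$. In (6), set

$$\Psi(y)=\tfrac12\chi(\|y\|/Y)\,y^\top Sy.$$

By scaling, $\sup\|\nabla^2\Psi\|$ is independent of $Y\ge1$. Choose $\delta>0$ so that (8) holds and $\delta\|\nabla^2\Psi\|\le1/2$. Choose $a>0$ with $a^2\bar\Gamma\ge5$. The absolute constant $Y$ is fixed below.

The $y$-Hessian of $f$ lies between $I/2$ and $10I$, and $\Psi,\nabla\Psi$ are bounded. A sufficiently large $\Lambda$ therefore gives $I/4\preceq\nabla^2f\preceq L_0I$ for an absolute constant $L_0$. The minimizer is zero.

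Let $B_0=1+\delta\sup|\Psi|$. With independent fair signs $\varepsilon_t,\varepsilon_t'$, take

$$\xi_t=\big((B_0+3)\varepsilon_t',\ a\eta^{-1/2}\varepsilon_tq\big).$$

Put $\zeta=a\|q\|/\sqrt\eta$, $m=\lceil(21\zeta)^2\rceil$, and $K=[-1,1]\times[-\sqrt m,\sqrt m]^2$. Assume $\eta\le\min\{1/10,1/L_0\}$.

For each $s$, the map $y\mapsto y-\eta\nabla_yf(s,y)$ fixes zero and contracts by $1-\eta/2$. Inductively, $\|y_t\|\le2\zeta$ and the $y$-input has norm at most $21\zeta$. Thus $y$ is never clipped.

Let $w_t$ be the first coordinate of $v_t$. Then (11) holds with

$$\nu_t=\operatorname{clip}_1(w_t),\qquad F_t=-\nu_t-\delta\sin(s_{t+1})\Psi(y_{t+1})+\xi_{t+1,1}. \tag{13}$$

Here $0\le|w_t|-\nu_tw_t\le1$, and this quantity vanishes when $|w_t|\ge1$.

**Gain during saturation.** While $\nu_t$ equals a fixed $\nu\in\{\pm1\}$, the phase $\phi_t=-\nu s_t$ advances by $\eta$ per step. The right side of (12) is then

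$$\delta\sin(\phi_{t+1})\Psi(y_{t+1})-2+\nu\xi_{t+1,1}. \tag{14}$$

Consider the $y$-recursion with phases $\phi_j=\phi_0+j\eta$. We claim that $Y$ can be fixed so that, for every sufficiently small $\eta$, some $n$ satisfies

$$\mathbb E\sum_{j<n}\delta\sin(\phi_j)\Psi(y_j)\ge3n \tag{15}$$

for all $\phi_0$ and all $\|y_0\|\le2\zeta$. In the proof of this claim, implied constants depend only on $\chi,\delta,a$.

Drive the linear recursion

$$\hat y_{j+1}=(I-\eta Q_{\phi_j})\hat y_j-a\sqrt\eta\,\varepsilon_jq,\qquad \hat y_0=0,$$

with the same signs. This is a Rademacher sum, so $\mathbb E\|\hat y_j\|^2\le2a^2\|q\|^2$ and $\mathbb E\|\hat y_j\|^4\le3(\mathbb E\|\hat y_j\|^2)^2$. Its covariance satisfies

$$\hat\Sigma_{j+1}=(I-\eta Q_{\phi_j})\hat\Sigma_j(I-\eta Q_{\phi_j})+\eta a^2qq^\top.$$

By (7), $a^2\Sigma(\phi_j)$ satisfies this recursion up to $O(\eta^2)$. With $r_j=(1-\eta/2)^j$, contraction yields

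$$\hat\Sigma_j=a^2\Sigma(\phi_j)+O(\eta+r_j).$$

The cutoff obeys $\delta\|\nabla\Psi(y)-Sy\|\le\|y\|^2/Y$. Contraction of the nonlinear map gives

$$\|y_{j+1}-\hat y_{j+1}\|\le(1-\eta/2)\|y_j-\hat y_j\|+\eta\|\hat y_j\|^2/Y.$$

Hence $(\mathbb E\|y_j-\hat y_j\|^2)^{1/2}\le2\zeta r_j+O(1/Y)$. Also $\|\nabla\Psi(y)\|=O(\|y\|)$ and $|\Psi(y)-\frac12y^\top Sy|\le\|y\|^4/Y^2$. By Cauchy–Schwarz,

$$\mathbb E\,\delta\sin(\phi_j)\Psi(y_j)=a^2\Gamma(\phi_j)+O(\eta+1/Y+r_j/\eta).$$

Since $\Gamma$ is smooth and periodic, the left side of (15) equals

$$n\big(a^2\bar\Gamma+O(\eta+1/Y)\big)+O(\eta^{-2}).$$

Taking $Y$ large, then $\eta$ small, and then $n$ large proves the claim.

**Escape from high energy.** For the rest of this proof, the information at time $t$ includes $\xi_t$. It therefore determines $w_t,s_{t+1},y_{t+1}$.

Divide time into blocks of $n$ steps. Choose $M$ so that a block starting at a regular time is saturated with constant sign for every noise realization. The sum of the right side of (12) over any block is bounded in magnitude by a constant $B_1$. By (14) and (15), its conditional mean is at least $n$ at a regular start.

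Consider $N$ consecutive blocks beginning with sufficiently large $E_t$. By Lemma 4(i), at most $8M+1$ have irregular starts, on every path. Their total has conditional mean at least

$$nN-(n+B_1)(8M+1),$$

which exceeds one for large $N$. Apply Lemma 5(b) to $E_{knN}$. Since the increments of $E_t$ are bounded below, the event

$$\mathcal R=\{\liminf E_t/t>0\}$$

has probability tending to one as the initial energy tends to infinity, uniformly over $\|y\|\le2\zeta$. On $\mathcal R$, Lemma 6 and strong convexity imply runaway.

This argument is unchanged if $\xi_{t,1}=0$ for $t\ge1$. In part (b), $E_0=|A|$, which proves the limit statement. If $A=0$, then $s_t=0$ throughout because $\partial_sf(0,y)=0$.

**Almost sure escape.** In part (a), at each step there is conditional probability at least $1/2$ that

$$|w_{t+1}|=|w_{t+1}-\xi_{t+1,1}|+B_0+3.$$

Applying (12) without the new noise then gives $E_{t+1}-E_t\ge1$. So from any state, any fixed energy level is reached within a bounded number of steps with probability bounded below. The conditional probability of $\mathcal R$ at time $t$ is therefore at least a positive constant, for every $t$. Lévy's zero–one law gives $\Pr(\mathcal R)=1$.

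**Passage to the cube.** For $d\ge2m+1$, use the isometry

$$(s,y)\mapsto\big(s,\ y_1\mathbf 1_m/\sqrt m,\ y_2\mathbf 1_m/\sqrt m,\ 0,\dots,0\big).$$

Projection onto $[-1,1]^d$ preserves its image and acts there as projection onto our box. Add $\|x_\perp\|^2/2$ to $f$ on the orthogonal complement. The trajectory is unchanged, and

$$m=O(1/\eta),\qquad \|\xi_t\|^2=O(1/\eta),\qquad \|\xi_t\|_\infty\le B_0+3.$$

For general $c,L,\eta$, put $\ell=L/L_0$ and carry out the construction at step size $\ell\eta$. Use the objective $(c^2/\ell)f(\ell x/c)$ and multiply the noise by $c$. This only rescales the trajectory, and $\kappa=4L_0$. □

## C Proof of Theorem 3

Suppose $K$ is not strictly convex. Replacing $f$ by $f(\ell x)/\ell$ and $\eta$ by $\eta/\ell$ preserves $g_t,u_t,e_t$. It therefore suffices to construct one smooth strongly convex $f$ that works for all sufficiently small $\eta$. In this appendix, *duration* means $\eta$ times the number of steps.

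**Coordinates.** Let $\{\bar u+j\tau:|j|\le b\}$ be a maximal boundary segment, with $b>0$, unit tangent $\tau$, and outer unit normal $\omega$. Write $\bar u=h\omega+\theta\tau$, where $h>0$. Set

$$x=s\bar u+y\tau,\qquad u_t=\nu_t\bar u+j_t\tau,$$

$$w_t=\langle\bar u,v_t\rangle,\qquad q_t=\langle\tau,v_t\rangle,\qquad p_t=\eta\langle\tau,e_t\rangle.$$

Symmetry of $K$ gives $|\nu_t|\le1$. We use

$$f=\frac\Lambda2s^2+\frac12y^2+Pk(s)W(y),\qquad \xi_t=\frac{\zeta_t}\eta\left(\tau-\frac\theta h\omega\right)\quad(t\ge1),$$

with $P,k,W$ and the kicks $\zeta_t$ specified below. Since $\langle\bar u,\xi_t\rangle=0$, the value of $w_t$ is known before $\xi_t$ is drawn. Equation (11) holds with

$$F_t=Pk'(s_{t+1})W(y_{t+1})-\langle\bar u,u_t\rangle.$$

The remaining variables satisfy

$$q_t=\frac{p_t+\zeta_t}\eta+\partial_yf(x_t),\qquad y_{t+1}=y_t-\eta j_t,\qquad p_{t+1}=\eta(q_t-\nu_t\theta-j_t). \tag{16}$$

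**The ideal dynamics.** Fix $\varsigma\in\{\pm1\}$. As $\varsigma w_t\to\infty$, uniformly for bounded $q_t$,

$$|w_t|(1-\varsigma\nu_t)\to0,\qquad j_t-\operatorname{clip}_b(q_t-\varsigma\theta)\to0. \tag{17}$$

To prove this, take $\varsigma=1$ by symmetry and write $v_t=A\omega+q_t\tau$, so $A=(w_t-\theta q_t)/h$. The projection maximizes $A\langle\omega,u\rangle+\psi(u)$ on $K$, where $\psi(u)=q_t\langle\tau,u\rangle-\|u\|^2/2$. On the segment, the unique maximizer of $\psi$ is $u^*=\bar u+\operatorname{clip}_b(q_t-\theta)\tau$. Thus

$$0\le Ah(1-\nu_t)\le\psi(u_t)-\psi(u^*).$$

Along any subsequence on which $q_t$ converges, every limit point of $u_t$ lies on the segment and maximizes the limiting $\psi$. Hence $u_t-u^*\to0$ and the right side vanishes. This proves (17).

The *ideal dynamics* use $\nu_t=\varsigma$ and $j_t=\operatorname{clip}_b(q_t-\varsigma\theta)$. With no kick and $kW'=0$, they reduce to scalar error-feedback clipping on $(y-\varsigma\theta)^2/2$. By (5),

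$$U_\varsigma=(y-\varsigma\theta)^2/2+b|p|$$

then decreases by at least $\eta j_t^2/2$ per step. Starting from $U_\varsigma\le U$, at most $2U/(\eta b^2)$ steps have $|j_t|=b$. Within duration $4U/b^2+1$, two consecutive steps therefore have $|j_t|<b$. From then on the system is *at rest*, meaning $p=0$ and $|y-\varsigma\theta|<b$.

**Constants.** Let $\mathcal C=\{(y,p):|y|\le|\theta|+b+1,\ |p|\le1\}$. It contains a unit neighborhood of every rest state. Put $U_1=1+\max_{\mathcal C}\max_\varsigma U_\varsigma$. Let $U_2$ bound both $U_+$ and $U_-$ on the unit neighborhood of $\{\min_\varsigma U_\varsigma\le U_1\}$. Define, in order,

$$Y=|\theta|+\sqrt{2U_2}+1,\qquad T_1=(2Y+1)/b+1,\qquad Y_1=Y+b(T_1+2),$$

$$P_0=U_1/b+(T_1+2)(Y_1+|\theta|+b)+2,\qquad U_3=(Y_1+|\theta|)^2/2+2bP_0,$$

$$\Pi=T_1+4U_3/b^2+5,\qquad P=\big((3\Pi+1)(R^2+1)+3\big)/b.$$

Note that $U_1\le U_2\le U_3$, and that $U_\varsigma\le U_2$ implies $|y|\le Y-1$.

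Choose $k\ge0$ smooth and $\Pi$-periodic, supported within distance $1/2$ of $\Pi\mathbb Z$, with integral one per period. Choose $W$ smooth, even, and eventually constant, with

$$W=0\text{ on }[-Y,Y],\qquad W'=1\text{ on }[Y+1,Y_1],\qquad P\|k\|_\infty W''\ge-1/2.$$

The last condition is met by letting $W'$ decrease slowly to zero beyond $Y_1$. For large $\Lambda$, the objective is smooth and strongly convex, with minimizer zero. None of these choices depends on $\eta$. Now fix a small $\eta$ and put $n=\lceil3\Pi/\eta\rceil$.

**An ideal active round.** Start in $\mathcal C$ and run the ideal dynamics for $n$ steps. At the first step when a point of $\Pi\mathbb Z$ lies at distance in $[T_1,T_1+\eta)$ ahead of $s$, apply one kick $\zeta_t=\pm(P+P_0)$ with a fresh fair sign. Use no other noise. Before the kick, $U_\varsigma\le U_1$ and $W=0$.

Consider a positive kick; the negative case reverses the signs below. Call the $\lceil(T_1+1)/\eta\rceil$ steps starting with the kick the *flight*. We show inductively that $j_t=b$ throughout it.

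Along the path with $j_t=b$, we have $|y|\le Y_1$. This path crosses exactly one bump of $k$, and there $y\le-Y-1$, so $W'=-1$. After each step, (16) gives

$$p=P+P_0+\left[p_{\rm start}+\sum\eta(y-\varsigma\theta-b)\right]-P\sum\eta k(s).$$

The bracket has magnitude at most $P_0-2$. The final term increases in magnitude from zero to $P+O(\eta)$. Thus $p\ge1$, which verifies saturation at each step. At the end of the flight $p\le2P_0$, so $U_\varsigma\le U_3$.

By the choice of $\Pi$, the system comes to rest before the next bump and within the round. It stays at rest because $W=0$ there.

Only the flight contributes to $\sum k'W$. Across its bump, $s$ moves at velocity $-\varsigma$ and $W(y)$ increases at rate $b$. A Riemann sum and integration by parts give

$$\sum\eta\,\varsigma Pk'(s)W(y)=Pb+O(\eta).$$

Consequently, over the round,

$$\eta\sum(\varsigma F_t-1)\ge Pb-(3\Pi+1)(R^2+1)-O(\eta)\ge2. \tag{18}$$

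**Rounds of the true dynamics.** For fixed $\eta$, the ideal step map is Lipschitz in $(s,y,p)$ and periodic in its dependence on $s$. Over $n$ steps from bounded $(y,p)$, the value $q_t$ stays bounded. By (17) and induction, the true and ideal paths are uniformly as close as desired over these steps, provided $\varsigma w_t>M_0$ throughout and $M_0$ is large. The last term of (12) also tends to zero. Fix such an $M_0$, and then $M\ge M_0$ as at the end of Appendix A.

Every round starts with $(y,p)\in\mathcal C$. There are two cases.

*Regular start.* Run an active round, with the kick time computed from the ideal clock. It ends in $\mathcal C$. By (12) and (18), $E$ increases by at least one for either sign of the kick.

*Irregular start.* Use no noise until $n$ consecutive steps have $|w|>M$ with the same sign. At high energy, Lemma 4(ii)–(iii) shows that this takes at most $2n$ steps. These consist of a possibly empty run of fewer than $n$ steps with one sign, at most one step with $|w|\le M$, and the final run.

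After the first run, $\min_\varsigma U_\varsigma\le U_1$. By (16), the exceptional step moves $(y,p)$ by $O(\eta)\le1$. The final run thus starts with $U_\varsigma\le U_2$. Its ideal version ends at rest, so the true round ends in $\mathcal C$. Since $q_t$ is bounded, (12) and (17) bound the energy loss in this round by a constant $B_1$.

**Conclusion.** Choose $N\ge1+(1+B_1)(8M+1)$. Apply Lemma 4 to a window of $2nN+1$ steps beginning with a round at sufficiently high energy. The window contains $N$ complete rounds, of which at most $8M+1$ have irregular starts. These $N$ rounds increase $E$ by at least one and end in $\mathcal C$. The argument therefore repeats forever, giving $\liminf E_t/t>0$ on every path.

To start from the minimizer, take $\xi_0=\pm A\omega$ with a fair sign and a large fixed $A$. Then $(y_1,p_1)=O(\eta)$ lies in $\mathcal C$, and $E_1$ is as large as required. All kicks are bounded, have fair signs, and occur at times determined by the past. Thus (3) holds with a finite $\sigma$. Lemma 6 and strong convexity show that every trajectory runs away. □
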